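# Adapting Differentially Private Federated Learning to Unknown Heterogeneity via Recentered Gradient Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private federated learning must cope with privacy noise, heterogeneous clients, and hyperparameters that are costly to tune. DP-FedEXP selects its global step size automatically, but its non-convex guarantee has a non-vanishing heterogeneity error and requires the smoothness constant $L$ and the Lipschitz constant $G$. The best known efficient methods are fully tuned, and reach a squared gradient norm of order $(F_0LG\gamma^2)^{2/3}$, where $F_0$ is the initial gap and $\gamma$ is the error of one private mean. We propose DP-FedTree, which centers each gradient difference at a prediction assembled from shorter differences. It replaces $LG$ by $H\zeta$, where $H$ and $\zeta$ measure only how much the clients' Hessians and gradients *differ*. For similar clients, the rate improves from $\gamma^{4/3}$ to $\gamma^2$, and we prove a matching lower bound for Gaussian first-order protocols in high dimension. A hyperparameter-free version attains the same leading terms without logarithmic loss. The results cover both local and central privacy, with stateless clients.

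## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by many clients. These updates can reveal client data, so they are often clipped and perturbed to obtain differential privacy (DP), as in DP-FedAvg (McMahan et al., 2018). Performance then depends on step sizes and clipping thresholds, and tuning them consumes privacy budget (Papernot & Steinke, 2022).

Takakura, Liew and Hasegawa (2025) addressed this with DP-FedEXP, a private version of the extrapolation rule of Jhunjhunwala et al. (2023). Their convergence theorems leave three gaps. The bound contains the gradient diversity $\sigma_g^2$, however many clients and rounds are available. At a fixed total privacy budget, the privacy error grows with the number of rounds $T$. Finally, the local step size and the clipping threshold are set using $L$ and $G$.

A separate line of work obtains better rates by privatizing gradient differences (Tran & Cutkosky, 2022; Arora et al., 2023; Murata & Suzuki, 2023; Lowy et al., 2023). These methods need more tuning, and their privacy error bounds do not improve even when all clients are identical. This leads to our question:

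*Can the leading privacy error be made to depend on the differences between clients, by a method that knows none of the problem constants?*

We answer it affirmatively. Table 1 gives the rates, and our contributions are as follows.

- We propose DP-FedTree. Its bound has no heterogeneity floor and replaces $LG$ in the best known rate by $H\zeta\le 4LG$ (Theorem 4.4).
- We give a hyperparameter-free version. It needs only a bit range $h$, which affects a burn-in condition and the last term of the bound (Theorem 4.5).
- We prove that the two terms that survive for identical clients are necessary for Gaussian first-order protocols in high dimension (Theorem 4.6).

**Table 1.** Bounds on the squared gradient norm at a fixed total privacy budget.

| Method | Order of the bound | Tuned using |
|---|---|---|
| DP-FedEXP | $LF_0/T+\sigma_g^2+G^2T\gamma^2$ | $L,G$ |
| DP-SPIDER, DIFF2 ($T$ large) | $(F_0LG\gamma^2)^{2/3}+G^2\gamma^2$ | $L,G,F_0$ |
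| Theorem 4.4 | $LF_0/T+LF_0\gamma^2+(F_0H\zeta\gamma^2)^{2/3}+\zeta^2\gamma^2$ | $L,H,\zeta,F_0$ |
| Theorem 4.5 | the same, with last term $h^7\zeta^2\gamma^2$ | bit range only |

### 1.1 Other Related Work

**Gradient Differences and Trees.** The closest methods are DP-SPIDER (Arora et al., 2023) and DIFF2 (Murata & Suzuki, 2023). Normalized steps with recursive gradient estimates come from Fang et al. (2018). Dyadic aggregation is due to Dwork et al. (2010), and was applied to gradient differences by Asi et al. (2021) and Arora et al. (2023). Our addition is to center each node at the sum of its children and to allocate the budget accordingly. Hessian similarity is a familiar way to save communication (Karimireddy et al., 2020; Murata & Suzuki, 2023). Here it lowers the privacy error.

**Centering and Adaptive Clipping.** We borrow recentering from private mean estimation (Biswas et al., 2020; Levy et al., 2021), and the noisy count of clipped clients from Andrew et al. (2021). Clipping at a fixed quantile can leave a permanent bias (Shulgin & Richtárik, 2024), so we use a different test.

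**Tuning-Free Optimization.** As in Attia & Koren (2024) and Khaled & Jin (2024), we allow a very loose range for the unknown constants. Splitting the rounds and the budget over a grid would multiply the leading terms by logarithms. Our method avoids this loss.

## 2 Problem Settings and Preliminaries

### 2.1 Federated Learning

There are $M$ clients, and client $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. We seek an approximate stationary point of $F=\frac1M\sum_i f_i$, starting from $w^{(0)}$. Let $F_0>0$ be an upper bound on $F(w^{(0)})-\inf F$, and put $u_i=\nabla f_i-\nabla F$. As in the analysis of DP-FedEXP, all clients participate and compute exact local gradients. We fix a round limit $T$ and a failure probability $\beta\in(0,1)$, and set $\lambda=\log(12T^3/\beta)$.

### 2.2 Differential Privacy

A mechanism is $\rho$-zCDP if its output laws on neighboring inputs have Rényi divergence at most $\nu\rho$ at every order $\nu>1$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). Neighbors differ in one client's entire dataset. Central DP (CDP) protects everything the server publishes, and local DP (LDP) protects all messages of each client. Throughout, $\rho$ is the budget of the **whole run**.

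Suppose each client holds a vector or scalar $y_i$ with $\|y_i\|\le1$. To *release the mean with share $b$* is to publish $\frac1M\sum_i y_i+\xi$ at cost $b\rho$, using one of the following mechanisms.

| Mechanism | Noise | Noise level $\gamma^2$ |
|---|---|---|
| CDP | the server adds $\mathcal N(0,\frac{2}{M^2\rho b}I)$ | $6(d+\lambda)/(M^2\rho)$ |
| LDP, Gaussian | each client adds $\mathcal N(0,\frac{2}{\rho b}I)$ | $6(d+\lambda)/(M\rho)$ |
| LDP, PrivUnit | see Appendix B | $64d\lambda/(M\rho)$ |

In each case $\|\xi\|\le\gamma/\sqrt b$ with high probability. In the two Gaussian cases, we define $s$ by $\xi\sim\mathcal N(0,(s^2/b)I)$.

### 2.3 DP-FedEXP

Takakura et al. assume that each $f_i$ is $L$-smooth and $G$-Lipschitz, and that $\frac1M\sum_i\|u_i(w)\|^2\le\sigma_g^2$. They use $\tau$ local steps of size $\eta_l=\Theta(1/(L\tau))$, threshold $C=\eta_l\tau G$, noise scale $\sigma$, and adaptive global steps $\eta_g^{(t)}\ge1$. Their theorems give

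$$\min_{t\in[T]}\|\nabla F(w^{(t)})\|^2=O\Big(\frac{LF_0}{\sum_t\eta_g^{(t)}}+\sigma_g^2+L^2\sigma^2\lambda\Big[\frac dM+E\Big]\Big).$$

Here $E$ is $\sqrt{d/M}$ for Gaussian LDP, $1/\sqrt M$ for PrivUnit, and $0$ for CDP. The only a priori bound on the denominator is $\sum_t\eta_g^{(t)}\ge T$. After composing privacy over $T$ rounds, and even dropping $E$, the resulting guarantee is at best

$$O\big(LF_0/T+\sigma_g^2+G^2T\gamma^2\big).\tag{1}$$

## 3 Proposed Method: DP-FedTree

### 3.1 Probes

Each communication round is one *probe*. The server announces one or two points, a center $c$, a radius $R$, and shares $(b,b')$. Client $i$ computes $x_i=\nabla f_i(w)$ or $x_i=\nabla f_i(w)-\nabla f_i(w')$, and is *flagged* if $\|x_i-c\|>R$.

Unflagged clients contribute $(x_i-c)/R$, and flagged clients contribute $0$. The mean contribution is released with share $b$, and the flagged fraction $p$ with share $b'$. The server obtains

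$$m=c+\frac1M\sum_{i\text{ unflagged}}(x_i-c)+R\xi,\qquad \hat p=p+\xi'.$$

Clients keep no state and evaluate at most two gradients per round.

**Halting rule.** If the next probe would bring the number of rounds above $T$ or the total share above $1$, the server stops. It then returns its current output $\hat w$, which is initially $w^{(0)}$.

### 3.2 The Recentered Tree

Fix a target accuracy $\alpha$ and a path $w_0,w_1,\dots$ whose steps have length at most $r$. A gradient difference across $2^j$ steps can have norm $L2^jr$, and existing methods calibrate their noise to this norm. However, the clients deviate from the *mean* difference by at most $H2^jr$. The server already has an estimate of that mean from the two halves of the interval.

Accordingly, once $w_t$ is chosen, we probe the block $I=(t-2^j,t]$ for every $j$ with $2^j\mid t$, in increasing order of $j$. The probe uses $x_i=\nabla f_i(w_t)-\nabla f_i(w_{t-2^j})$ and radius $R_j\ge\alpha$, and returns $m_I$. Its center is $0$ if $j=0$. Otherwise its center is $m_{I'}+m_{I''}$, where $I'$ and $I''$ are the halves of $I$.

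Given an estimate $g$ of $\nabla F(w_0)$, we put

$$v_t=g+\sum_{I\in\mathcal D(t)}m_I,$$

where $\mathcal D(t)$ is the partition of $(0,t]$ given by the binary expansion of $t$. The levels are $j=0,\dots,h-1$, where $2^h\ge2T$. The vector share $b_j$ at level $j$ is defined by

$$W_j=(R_j^2/2^j)^{1/3},\qquad S=\sum_jW_j,\qquad a_j=\frac{\alpha W_j}{16S},\qquad b_j=\Big(\frac{\gamma R_j}{a_j}\Big)^2.\tag{2}$$

With high probability, the noise at level $j$ has norm at most $a_j$. Note that $\sum_ja_j=\alpha/16$.

### 3.3 DP-FedTree with Known Constants

This version does not release $\hat p$.

**Algorithm 1.** Input: $L,H,\zeta,F_0,\alpha$.

1. If $\alpha\ge\sqrt{2LF_0}$, return $w^{(0)}$. Otherwise set $g=0$ and $D=\sqrt{2LF_0}$.
2. While $D>\alpha$, probe $\nabla f_i(w^{(0)})$ with center $g$, radius $D+\zeta$ and share $4\gamma^2(D+\zeta)^2/D^2$. Then set $g\leftarrow m$ and $D\leftarrow D/2$.
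3. Set $w_0=w^{(0)}$, $r=\alpha/L$ and $R_j=\alpha+\min\{H2^jr,4\zeta\}$.
4. While $\|v_t\|>3\alpha$, set $w_{t+1}=w_t-rv_t/\|v_t\|$ and probe the blocks ending at $t+1$.
5. Return $w_t$.

### 3.4 Hyperparameter-Free DP-FedTree

A naive rule would enlarge a radius whenever a single $\hat p$ is large. One count is too noisy for this, because a small undetected group of clients can bias every step. We therefore also test the *running average* of the counts at each level, which is much more accurate. The step length is controlled by a client-side sufficient-decrease test in the style of Armijo.

Put $q=1/(36h^5)$ and $\theta=\gamma/\sqrt q=6h^{5/2}\gamma$.

**Algorithm 2: Locate$(w)$.** All probes use $x_i=\nabla f_i(w)$ and shares $(q,q)$. A probe is accepted if $\hat p\le2\theta$.

1. Probe with center $0$ and radius $R=\alpha,2\alpha,4\alpha,\dots$ until a probe is accepted. Set $g=m$.
2. While $R>\alpha$, halve $R$ and probe with center $g$. If the probe is accepted, set $g\leftarrow m$. Otherwise leave the loop.
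3. Return $g$.

**Algorithm 3.** Input: $h$. Set $w=w^{(0)}$, $\alpha=2^h$, $r=4^h$ and all $R_j=\alpha$. Repeat the following *epoch* until the halting rule applies.

Set $w_0=w$ and $g=\mathrm{Locate}(w_0)$, and start a new tree. For $t=0,1,\dots$:

1. If $\|v_t\|>3\alpha$, the step is *active* and $w_{t+1}=w_t-rv_t/\|v_t\|$. Otherwise it is *idle* and $w_{t+1}=w_t$.
2. Probe the blocks ending at $t+1$. The $n$-th level-$j$ probe of the epoch uses shares $(b_j,\,b_j+q/n)$. At level $0$, client $i$ is also flagged if
$$E_i:=f_i(w_{t+1})-f_i(w_t)-\langle\nabla f_i(w_t),w_{t+1}-w_t\rangle>\alpha r.$$
The probe is *rejected* if $\hat p>1/8$, or if the average of the $n$ values $\hat p$ at this level exceeds $2\theta$. A rejection ends the epoch immediately, with the following update.
   - At level $0$: set $w=w_t$, halve $r$, and reset all $R_j$ to $\alpha$.
   - At level $j\ge1$: set $w=w_{t+1}$ and double $R_j$.
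3. If the idle steps of this epoch now outnumber its active steps, set $w=w_{t+1}$ and draw an idle step $t'$ uniformly. If $\|\mathrm{Locate}(w_{t'})\|\le5\alpha$, set $\hat w=w_{t'}$, halve $\alpha$, and reset all $R_j$ to the new $\alpha$. In either case, end the epoch.

## 4 Theoretical Analysis

### 4.1 Privacy

**Proposition 4.1.** For arbitrary losses, the entire run of Algorithm 1 or 3 is $\rho$-zCDP in the chosen model, central or local. With PrivUnit, each message also satisfies pure LDP.

The proof is in Appendix C.

### 4.2 Utility

**Assumption 4.2 (Smoothness).** Each $f_i$ is $L$-smooth.

**Assumption 4.3 (Heterogeneity).** Each $u_i$ is $H$-Lipschitz, and for every $w$,

$$\frac1M\sum_i\big(\|u_i(w)\|-\zeta\big)_+\le\gamma\zeta.$$

These conditions are weaker than those of DP-FedEXP. Under the assumptions of Section 2.3, they hold with $H\le2L$ and $\zeta\le\min\{2G,\sigma_g/(2\sqrt\gamma)\}$, because $(x-\zeta)_+\le x^2/(4\zeta)$.

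We write

$$\mathcal E=\underbrace{\frac{LF_0}{T}}_{\text{initialization error}}+\underbrace{LF_0\gamma^2}_{\text{tracking error}}+\underbrace{(F_0H\zeta\gamma^2)^{2/3}}_{\text{heterogeneity error}}.$$

The next two theorems hold for all three mechanisms.

**Theorem 4.4 (Known constants).** Let Assumptions 4.2 and 4.3 hold, with $\|u_i(w)\|\le\zeta$ for all $i$ and $w$. Run Algorithm 1 with $\alpha^2=c(\mathcal E+\zeta^2\gamma^2)$, where $c$ is a large numerical constant. With probability at least $1-\beta$, its output satisfies

$$\|\nabla F(\hat w)\|^2=O(\mathcal E+\zeta^2\gamma^2).$$

**Theorem 4.5 (Hyperparameter-free).** Let Assumptions 4.2 and 4.3 hold, and let $h\ge8$ be an integer with

$$2^h\ge\max\{2T/\beta,\ 1/\gamma,\ L,\ 1/L,\ F_0,\ 1/F_0\}.$$

Suppose $T\ge ch^4$ and $\gamma\le1/(ch^{7/2})$, where $c$ is a large numerical constant. With probability at least $1-\beta$, the output of Algorithm 3 satisfies

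$$\|\nabla F(\hat w)\|^2=O(\mathcal E+h^7\zeta^2\gamma^2).$$

Appendix D proves both theorems.

For the lower bound, we define a *Gaussian first-order protocol*. In each of at most $T$ rounds, the server adaptively chooses at most two points and the shares. Clients form vectors of norm at most $1$ from the public history and from their loss values and gradients at these points. The vectors are released by a Gaussian mechanism of Section 2.2, with total share at most $1$. The Gaussian versions of Algorithms 1 and 3 are such protocols.

**Theorem 4.6 (Lower bound).** Let $N=2+\min\{T,\lfloor16/(s^2d)\rfloor\}$, and suppose $d\ge\max\{\lambda,cN\log(2T)\}$ for a large numerical constant $c$. For every Gaussian first-order protocol, there is an $L$-smooth instance with identical clients and initial gap at most $F_0$ such that, with probability at least $1/2$,

$$\|\nabla F(\hat w)\|^2=\Omega\big(LF_0\min\{1,\ 1/T+\gamma^2\}\big).$$

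The proof is in Appendix E. In this class and dimension range, Theorem 4.4 is therefore tight whenever its first two terms dominate. We do not prove that the heterogeneity error is optimal.

**Comparison with DP-FedEXP.** Theorem 4.4 applies under the assumptions of Section 2.3, with $H=2L$ and $\zeta=2G$. The bound (1) is informative only if $T\gamma^2\le1$. In that range, the AM–GM inequality shows that our bound is

$$O\big(LF_0/T+G^2(T\gamma^2)^2+G^2\gamma^2\big).$$

Thus the floor $\sigma_g^2$ and the term $E$ disappear, and the factor $T\gamma^2$ is squared. The guarantee also concerns a point that the algorithm returns, rather than the best iterate.

A sharper analysis of DP-FedEXP with its prescribed parameters cannot give our bound. Take identical clients with $\nabla f_i(w)=\min\{L,G/\|w\|\}\,w$. Every local update is parallel to the current iterate, and $\eta_g^{(t)}\ge1$. The next iterate is therefore at least as long as the component of the noise orthogonal to the current one.

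At total budget $\rho$, the Gaussian noise has variance at least $s^2C^2T$ per coordinate. For $d\ge\lambda$, the $\chi^2$ lower tail gives $\min_{t\in[T]}\|\nabla F(w^{(t)})\|^2=\Omega(G^2\min\{1,T\gamma^2\})$ with probability at least $1-Te^{-(d-1)/16}$.

**Comparison with DP-SPIDER and DIFF2.** Let $d\ge\lambda$, use Gaussian noise, and take $T$ large. Theorem 4.4 is never worse in order than the second row of Table 1. Indeed, $H\zeta\le4LG$, and $LF_0\gamma^2\le(F_0LG\gamma^2)^{2/3}$ unless both sides exceed the trivial bound $G^2$.

The gain can be polynomial. Let $f_i=(1-\kappa)f+\kappa g_i$, where $f$ and the $g_i$ are unknown to the server, $L$-smooth and $G$-Lipschitz. Then $H\le2\kappa L$ and $\zeta\le2\kappa G$. For constant $L,G,F_0$, our error is $O(\kappa^{4/3}\gamma^{4/3}+\gamma^2)$, compared with $O(\gamma^{4/3})$.

In the central model, Lowy et al. (2024) improve on DP-SPIDER in low dimension by first shrinking $F_0$ with an exponential-time warm start. Algorithm 1 can be run after the same warm start.

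## 5 Conclusion

Recentering gradient differences makes the leading privacy error depend on how much the clients differ. This rate can be attained without knowing the problem constants, and for similar clients it is optimal among Gaussian first-order protocols in high dimension. Our results are theoretical. We report no experiments, and the burn-in conditions of Theorem 4.5 are conservative. Reducing them and allowing partial participation are natural next steps.

## References

- Andrew, Thakkar, McMahan, Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Asi, Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- Attia, Koren. How free is parameter-free stochastic optimization? ICML, 2024.
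- Bhowmick, Duchi, Freudiger, Kapoor, Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984, 2018.
- Biswas, Dong, Kamath, Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- Dwork, Naor, Pitassi, Rothblum. Differential privacy under continual observation. STOC, 2010.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Feldman, Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
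- Jhunjhunwala, Wang, Joshi. FedExP: Speeding up federated averaging via extrapolation. ICLR, 2023.
- Karimireddy, Kale, Mohri, Reddi, Stich, Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- Khaled, Jin. Tuning-free stochastic optimization. ICML, 2024.
- Levy, Sun, Amin, Kale, Kulesza, Mohri, Suresh. Learning with user-level privacy. NeurIPS, 2021.
- Lowy, Ghafelebashi, Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.
- Lowy, Ullman, Wright. How to make the gradients small privately. ICML, 2024.
- McMahan, Ramage, Talwar, Zhang. Learning differentially private recurrent language models. ICLR, 2018.
- Murata, Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Papernot, Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.
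- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- Shulgin, Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916, 2024.
- Takakura, Liew, Hasegawa. Accelerating differentially private federated learning via adaptive extrapolation. arXiv:2504.09850, 2025.
- Tran, Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.

## A Auxiliary Results

By Assumption 4.3, at most a $\gamma$ fraction of clients have $\|u_i(w)\|>2\zeta$. Also, every set $B$ of $pM$ clients satisfies

$$\frac1M\sum_{i\in B}\|u_i(w)\|\le(p+\gamma)\zeta.\tag{3}$$

Define the *spread* of a probe as $V=2\zeta$ for a gradient, and as $V=V_j:=\min\{H2^jr,4\zeta\}$ for a level-$j$ difference. Let $\bar x=\frac1M\sum_ix_i$.

**Lemma A.1 (One probe).**

(a) If $R\ge\|\bar x-c\|+V$, then at most a $2\gamma$ fraction of clients have $\|x_i-c\|>R$.

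(b) If the flagged fraction satisfies $p\le1/4$, then

$$\|m-\bar x\|\le R\|\xi\|+pR+\tfrac43(p+\gamma)V.$$

*Proof.* The deviation $x_i-\bar x$ is either $u_i(w)$, or $u_i(w)-u_i(w')$ with $\|w-w'\|\le2^jr$. Its norm therefore exceeds $V$ for at most a $2\gamma$ fraction of clients. This gives (a).

For (b), let $B$ be the flagged set, and put $P=\frac1M\sum_{i\notin B}(x_i-c)$ and $Z=\frac1M\sum_{i\in B}(x_i-\bar x)$. Then $\|P\|\le(1-p)R$. By (3), or by the Lipschitz bound on $u_i$, we have $\|Z\|\le(p+\gamma)V$. Since $(1-p)(\bar x-c)=P+Z$ and $m-c=P+R\xi$,

$$m-\bar x=R\xi-\frac{pP+Z}{1-p}.$$

Taking norms proves (b). ∎

**Lemma A.2 (Cost per step).** If $R_j\le\alpha+16V_j$ for all $j$, then

$$\Gamma:=\sum_j2^{-j}b_j=O\Big(\gamma^2+\frac{\gamma^2\min\{Hr\zeta,\ \zeta^2\}}{\alpha^2}\Big).$$

*Proof.* By (2), $\Gamma=256\gamma^2S^3/\alpha^2$. Moreover,

$$S=O\Big(\alpha^{2/3}+\sum_j\min\{H^2r^22^j,\ 16\zeta^22^{-j}\}^{1/3}\Big).$$

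Using the second entry of the minimum, the sum is $O(\zeta^{2/3})$. It vanishes if $H\zeta=0$. Otherwise, define the real number $j^*$ by $2^{j^*}=4\zeta/(Hr)$. The $j$-th term equals $(4Hr\zeta)^{1/3}2^{-|j-j^*|/3}$, so the sum is also $O((Hr\zeta)^{1/3})$. ∎

**Lemma A.3 (Noise event).** With probability at least $1-\beta/2$, both of the following hold.

(a) Every release with share $b$ has noise of norm at most $\gamma/\sqrt b$.

(b) In every epoch and level of Algorithm 3, and for every $n$, the sum of the first $n$ scalar noises has absolute value at most $n\theta$.

*Proof.* Condition on the past. A Gaussian vector noise has norm at most $s(\sqrt d+\sqrt{2\lambda})/\sqrt b\le\gamma/\sqrt b$, except with probability $e^{-\lambda}$. A Gaussian scalar noise is sub-Gaussian with variance proxy $\gamma^2/(2\lambda b)$. Appendix B gives the same two bounds for PrivUnit, with failure probability $2e^{-\lambda}$. So each instance of (a) fails with probability at most $2e^{-\lambda}$.

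In (b), set the noise of probes that never occur to zero. The variance proxies sum to at most $\sum_{l\le n}\gamma^2l/(2\lambda q)\le n^2\theta^2/(2\lambda)$. By the martingale Chernoff bound, each instance fails with probability at most $2e^{-\lambda}$.

There are at most $2T$ instances of (a) and $T^3$ of (b). The total failure probability is at most $6T^3e^{-\lambda}=\beta/2$. ∎

We also use a standard consequence of smoothness:

$$F(w)\le F(w^{(0)})\quad\Longrightarrow\quad\|\nabla F(w)\|\le\sqrt{2LF_0}.\tag{4}$$

## B Brief Review of PrivUnit

We use the hemispherical form of PrivUnit (Duchi et al., 2018; Bhowmick et al., 2018). Let $y$ lie in the unit ball of $\mathbb R^k$, where $k\in\{1,d\}$. Draw $Z$ on the unit sphere with density $1+\kappa\|y\|\operatorname{sign}\langle y,Z\rangle$ relative to the uniform law.

Then $\mathbb EZ=\kappa\mu_ky$, where $\mu_k\ge\sqrt{2/(\pi k)}$ is the mean absolute coordinate of a uniform unit vector. For share $b$, set $n=\lceil\rho b\rceil$ and $\kappa=\sqrt{2\rho b/(9n)}\le1/2$. The client sends the average of $n$ independent copies of $Z/(\kappa\mu_k)$.

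Each copy is $3\kappa$-DP, because $\log\frac{1+\kappa}{1-\kappa}\le3\kappa$. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP (Bun & Steinke, 2016). The release therefore costs $9n\kappa^2/2=b\rho$.

The noise $\xi$ averages $Mn$ independent centered vectors of norm at most $2/(\kappa\mu_k)$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives

$$\Pr(\|\xi\|>t)\le2\exp(-Mn\kappa^2\mu_k^2t^2/8).$$

At $t=\gamma/\sqrt b$, this is at most $2e^{-\lambda}$. For $k=1$, Hoeffding's lemma gives the variance proxy $1/(Mn\kappa^2)\le\gamma^2/(2\lambda b)$.

## C Proof for Section 4.1

A client's contribution has sensitivity at most $2$, and the mean has sensitivity at most $2/M$. Hence a Gaussian release with share $b$ is $b\rho$-zCDP. Appendix B gives the same for PrivUnit, and shows that each message is pure DP.

Feldman & Zrnic (2021) prove the following composition theorem. Suppose each step has a conditional order-$\nu$ Rényi bound determined by earlier outputs, and these bounds always sum to at most $B$. Then the composition has order-$\nu$ divergence at most $B$.

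Our queries and shares depend only on earlier releases and independent randomness, and the halting rule keeps the total share at most $1$. Applying the theorem with $B=\nu\rho$ for every $\nu>1$ proves Proposition 4.1. ∎

## D Proofs for Theorems 4.4 and 4.5

We work on the event of Lemma A.3.

### D.1 Known Constants

If $\alpha\ge\sqrt{2LF_0}$, the claim follows from (4). Assume otherwise.

In step 2, we have $\|g-\nabla F(w^{(0)})\|\le D$ by induction. Indeed, this bound implies that nobody is flagged, and the new noise has norm at most $D/2$. The final error is thus at most $\alpha$. The loop uses at most $1+\log_2(\sqrt{2LF_0}/\alpha)\le2LF_0/\alpha^2$ probes. Their shares sum to $O(\gamma^2(LF_0+\zeta^2)/\alpha^2)$.

Nobody is flagged in the tree either. At level $0$, $\|x_i\|\le Lr=\alpha$. At level $j\ge1$, induction bounds the error of the center by $2a_{j-1}\le\alpha$, and $\|x_i-\bar x\|\le V_j$.

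Hence $\|v_t-\nabla F(w_t)\|\le17\alpha/16$. By smoothness, each step decreases $F$ by at least

$$r\big(3\alpha-\tfrac{17}{16}\alpha\big)-\tfrac12Lr^2\ge\alpha^2/L.$$

So there are $N\le LF_0/\alpha^2$ steps, and at most $N/2^j$ probes at level $j$. In total, at most $4LF_0/\alpha^2$ rounds are requested. By Lemma A.2, the total requested share is

$$O\Big(\gamma^2\Big[\frac{LF_0}{\alpha^2}+\frac{F_0H\zeta}{\alpha^3}+\frac{\zeta^2}{\alpha^2}\Big]\Big).$$

For large $c$, these quantities are at most $T$ and $1$, respectively. The algorithm therefore reaches step 5, where $\|\nabla F(w_t)\|\le5\alpha$. ∎

### D.2 Hyperparameter-Free Case

Let $\alpha_*=c_1(\mathcal E+h^7\zeta^2\gamma^2)^{1/2}$, with $c_1$ a large numerical constant. For $c$ and $c_1$ large, we have $2\gamma\le\theta\le1/16$ and

$$4\theta(h+1)(\alpha+70\zeta)\le\alpha/12\qquad\text{whenever }\alpha\ge\alpha_*.\tag{5}$$

**Lemma D.1 (Locate).** Whenever Locate$(w)$ returns $g$,

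$$\|g-\nabla F(w)\|\le4\theta(\alpha+14\zeta).$$

If $\alpha\ge\alpha_*$ and $F(w)\le F(w^{(0)})$, it requests at most $2h$ probes.

*Proof.* An accepted probe has $p\le3\theta$. By Lemma A.1(b), its error is at most $4\theta(R+3\zeta)$. By Lemma A.1(a), a probe is accepted whenever its radius is at least the error of its center plus $2\zeta$.

Let $R$ be the last accepted radius. Either $R=\alpha$, or the probe with radius $R/2$ in step 2 was rejected. In the latter case $R/2<4\theta(R+3\zeta)+2\zeta$, so $R<11\zeta$. This proves the error bound.

Under the additional hypotheses, (4) gives $\|\nabla F(w)\|+2\zeta\le\alpha/(2\gamma)\le2^{h-1}\alpha$. So each loop requests at most $h$ probes. ∎

**Lemma D.2 (Parameters).** At all times, $r\ge\alpha/(2L)$ and $R_j\le\alpha+16V_j$.

*Proof.* Both bounds hold initially. Halving $\alpha$ preserves the first, and the second holds after every reset. We check the two kinds of rejection. In both, the scalar noise of a tree probe is at most $\gamma/\sqrt{b_j}=a_j/R_j\le1/16$.

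If $Lr\le\alpha$, then $\|x_i\|\le\alpha$ and $E_i\le\alpha r$ in every level-$0$ probe of the epoch. Nobody is flagged, so Lemma A.3 rules out rejection. Thus $r$ is halved only if $r>\alpha/L$.

Now suppose the radius bounds hold at the start of an epoch. An accepted level-$j$ probe has $p\le3/16$ and $p+\gamma\le1/4$. By Lemma A.1(b), its error is at most

$$\frac\alpha{16}+\frac3{16}(\alpha+16V_j)+\frac{V_j}3=\frac\alpha4+\frac{10}3V_j.$$

Every center at level $j\ge1$ is the sum of two accepted estimates from level $j-1$. Its error is therefore at most $\alpha/2+\frac{20}3V_j$.

If $R_j\ge\alpha/2+8V_j$, Lemma A.1(a) gives $p\le2\gamma\le\theta$ in every level-$j$ probe of the epoch. Lemma A.3 again rules out rejection. So $R_j$ is doubled only if $R_j<\alpha/2+8V_j$, which preserves the bound. ∎

Call a step *completed* if its level-$0$ probe is accepted.

**Lemma D.3 (One epoch).** Suppose $\alpha\ge\alpha_*$, the first $N$ steps of an epoch are completed, and $A$ of them are active. Then $N\le2A+1$, and

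$$\sum_{t<N}\|v_t-\nabla F(w_t)\|\le\frac{N\alpha}4,\qquad F(w_N)\le F(w_0)-\alpha rA.$$

*Proof.* Before the last of these steps, the idle steps did not outnumber the active ones. This gives $N\le2A+1$.

*Gradient error.* Let $n_j\le N/2^j$ be the number of accepted level-$j$ blocks inside $(0,N]$. They are the first $n_j$ probes at that level. The running-average test and Lemma A.3(b) show that their flagged fractions satisfy

$$\sum(p+\gamma)\le4\theta n_j.\tag{6}$$

By Lemmas A.1(b) and D.2, each such block has error at most $a_j+(p+\gamma)(\alpha+70\zeta)$. Each $v_t$ with $t<N$ uses only accepted blocks, at most one per level. Each level-$j$ block is used for at most $2^j$ values of $t$. With Lemma D.1 and (5), this gives

$$\sum_{t<N}\|v_t-\nabla F(w_t)\|\le N\Big[\frac\alpha{16}+4\theta(h+1)(\alpha+70\zeta)\Big]\le\frac{N\alpha}4.$$

*Descent.* Fix an active step. Let $\Delta=w_{t+1}-w_t$ and $\bar E=\frac1M\sum_iE_i$. Let $B$ be its level-$0$ flagged set, with fraction $p_t\le3/16$. We have

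$$E_i-\bar E=\int_0^1\langle u_i(w_t+z\Delta)-u_i(w_t),\Delta\rangle\,dz.$$

Therefore (3) yields

$$(1-p_t)\bar E=\frac1M\sum_{i\notin B}E_i+\frac1M\sum_{i\in B}(E_i-\bar E)\le(1-p_t)\alpha r+2\zeta(p_t+\gamma)r.$$

Since $F(w_{t+1})-F(w_t)=\langle\nabla F(w_t),\Delta\rangle+\bar E$ and $\|v_t\|>3\alpha$,

$$F(w_{t+1})-F(w_t)\le-2\alpha r+r\|v_t-\nabla F(w_t)\|+3\zeta(p_t+\gamma)r.$$

By (5) and (6), $\sum_t3\zeta(p_t+\gamma)\le12\theta\zeta N\le N\alpha/12$. Summing over the active steps gives

$$F(w_N)-F(w_0)\le-2\alpha rA+\alpha rN/3.$$

If $A\ge1$, then $N\le3A$ and the claim follows. If $A=0$, then $w_N=w_0$. ∎

**Proof of Theorem 4.5.**

*Step 1: the output.* At all times,

$$\|\nabla F(\hat w)\|\le12\alpha+56\theta\zeta.$$

This holds initially by (4), and after each update of $\hat w$ by Lemma D.1. Since $\theta\zeta=O(\alpha_*)$, it suffices to show that the algorithm does not halt while $\alpha\ge\alpha_*$.

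*Step 2: the random draws.* Call a draw $t'$ *lucky* if $\|v_{t'}-\nabla F(w_{t'})\|$ is at most twice the average of this error over the idle steps of its epoch. By Markov's inequality, each draw is lucky with probability at least $1/2$, given any past. Except with probability $T2^{-h}\le\beta/2$, no $h$ consecutive draws are all unlucky. We assume this as well.

At a draw, more than half of the steps are idle. If $\alpha\ge\alpha_*$, Lemma D.3 shows that a lucky draw has error at most $\alpha$, so $\|\nabla F(w_{t'})\|\le4\alpha$. By Lemma D.1 and (5), it passes the test and $\alpha$ is halved, unless the run halts first.

Now suppose, for a contradiction, that the run halts with $\alpha\ge\alpha_*$. We count all requested probes, including the refused one.

*Step 3: the number of epochs.* We have $\alpha_*\ge2\gamma\sqrt{LF_0}\ge4^{-h}$. By Lemma D.2, $r\ge\gamma\sqrt{F_0/L}\ge4^{-h}$. Hence $\alpha$ is halved at most $3h$ times and $r$ at most $4h$ times.

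While $(\alpha,r)$ is fixed, we have $R_j\le\alpha+64\zeta\le2^h\alpha$. So at most $h(h-1)$ epochs end by doubling a radius. At most $h$ epochs contain a draw, by Step 2, and at most one ends in another way. The total number of epochs is therefore

$$K\le(7h+1)(h^2+1)\le8h^3.$$

*Step 4: the rounds.* Let epoch $k$ have parameters $\alpha_k,r_k$ and $N_k$ completed steps, of which $A_k$ are active. Each epoch starts where the last completed step ended. Lemma D.3 thus gives $\sum_k\alpha_kr_kA_k\le F_0$. With Lemma D.2,

$$\sum_kr_kA_k\le\frac{F_0}{\alpha_*},\qquad\sum_kA_k\le\frac{2LF_0}{\alpha_*^2}.\tag{7}$$

Lemma D.3 also shows that Locate is called only at points with $F(w)\le F(w^{(0)})$. Each epoch therefore requests at most $4h$ probes for Locate. It requests at most $N_k+1$ probes at level $0$ and $N_k/2^j$ at level $j\ge1$. The total is at most

$$\sum_k(4A_k+3+4h)\le\frac{8LF_0}{\alpha_*^2}+40h^4\le T.$$

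*Step 5: the shares.* In one epoch, Locate uses at most $8hq$. The terms $q/n$ add at most $hq$ per level, because $n<2^h$. Over all epochs, these shares total at most $8h^3(8h+h^2)q\le16/36$.

The remaining shares of epoch $k$ total at most $2(N_k+1)\Gamma_k\le4(A_k+1)\Gamma_k$, where $\Gamma_k$ is the value of $\Gamma$ in that epoch. By Lemmas A.2 and D.2 and by (7), their sum over $k$ is

$$O\Big(\gamma^2\Big[\frac{LF_0}{\alpha_*^2}+\frac{F_0H\zeta}{\alpha_*^3}+h^3+\frac{h^3\zeta^2}{\alpha_*^2}\Big]\Big).$$

This is at most $1/2$ for large $c$ and $c_1$. Neither limit is exceeded, which contradicts halting. ∎

## E Proof for Theorem 4.6

We hide a chain of random directions, following Carmon et al. (2020). The new ingredient is a gate that keeps each direction hidden until the previous one has been learned up to a constant angle.

**Construction.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. For a constant $\eta\le1/100$ chosen below, take a smooth $\psi$ with $|\psi'|\le2$ such that:

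- $\psi(z)=z$ for $z\le\eta$, and $\psi(z)\le2\eta$ for $z\le1/8$;
- $\psi(z)\le-1/16$ on $[1/8,3/4]$, and $\psi(z)=z-1$ for $z\ge3/4$.

For example, mollify the piecewise linear function with outer slopes $1$ and corners $(1.5\eta,1.5\eta)$, $(0.1,-0.125)$ and $(0.7,-0.3)$. Put $\phi(z)=\int_0^z(y-\psi(y))\,dy$. Then $\phi=0$ on $(-\infty,\eta]$, and $|\phi'|,|\phi''|\le3$.

Let $e_1,\dots,e_N$ be a uniformly random orthonormal frame. Write $z_j=\langle w,e_j\rangle$, and let $P_k$ be the projection onto the orthogonal complement of $e_1,\dots,e_k$. For $k\le N$, define

$$\Phi_k(w)=\sum_{j\le k}\phi(z_j),\qquad Q_k(w)=\|w-\nabla\Phi_k(w)\|^2=\|P_kw\|^2+\sum_{j\le k}\psi(z_j)^2,$$

$$\Pi_k(w)=\sum_{j\le k}z_j\,\chi\Big(z_j^2+\sum_{l<j}(z_l-1)^2\Big),$$

$$\Psi_k(w)=\tfrac12\|w\|^2-\chi(\|w\|^2/R^2)\big[\Phi_k(w)+4\eta\,\chi(Q_k(w))\,\Pi_k(w)\big].$$

Here $R$ is a large constant times $\sqrt N$.

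The summands of $\Pi_k$ have disjoint supports, so $\Pi_k$ and its first two derivatives are $O(1)$. Also, $\|\nabla Q_k\|\le4\sqrt{Q_k}$. Hence $\|\nabla(\chi(Q_k)\Pi_k)\|\le C_0$ for a constant $C_0\ge1$ that does not depend on $\eta$. Fix $\eta=1/(256C_0)$.

The Hessian of $Q_k$ is diagonal in a basis extending the frame, and is bounded. The bracket in $\Psi_k$ therefore has Hessian $O(1)$ and gradient $O(\sqrt N)$, and it vanishes at $0$. The cutoff is supported in $\|w\|\le R$, with gradient $O(1/R)$ and Hessian $O(1/R^2)$. It follows that the subtracted term has gradient $O(\sqrt N)$, uniformly in $R$. It also follows that $\Psi_N$ is $O(1)$-smooth and that $\Psi_N(0)-\inf\Psi_N=O(N)$.

We say that $w$ is *$k$-blind* if $\|w\|\ge R$, or if $|z_j|\le\eta/2$ for all $j>k$. We say that $w$ *opens link $k$* if $z_k\ge1/2$ and $Q_k(w)\le1/4$.

**Lemma E.1.** Let $w$ be $k$-blind, with $k<N$.

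(a) $\|\nabla\Psi_N(w)\|\ge2\eta$.

(b) Near $w$, we have $\Psi_N=\Psi_{k+1}$. If $w$ does not open link $k$, then also $\Psi_N=\Psi_k$ near $w$.

*Proof.* (a) If $\|w\|\ge R/4$, the gradient has norm at least $R/4-O(\sqrt N)\ge1$. So let $\|w\|<R/4$. If $\sqrt{Q_N(w)}\ge1/32$, the norm is at least $1/32-4\eta C_0=1/64$.

Otherwise, no $z_l$ lies in $[1/8,3/4]$. Let $j$ be the first index with $z_j<1/8$. It exists because $z_N\le\eta/2$. Then $|z_j|<1/8$ and $\sum_{l<j}(z_l-1)^2\le Q_N(w)<1/1024$. Hence $\chi(Q_N)\Pi_N=z_j$ near $w$, and

$$\langle\nabla\Psi_N(w),e_j\rangle=\psi(z_j)-4\eta\le-2\eta.$$

(b) The claim is immediate if $\|w\|\ge R$. Otherwise, near $w$ we have $\Phi_N=\Phi_{k+1}=\Phi_k$ and $Q_N=Q_{k+1}=Q_k$, and the summands of $\Pi_N$ with $j\ge k+2$ vanish. If $z_k<1/2$, the summand $j=k+1$ vanishes too. If $Q_k(w)>1/4$, the factor $\chi(Q_N)$ vanishes near $w$. ∎

**An auxiliary run.** Give every client the loss $\Psi_N$. We couple the protocol with an auxiliary run that keeps a counter $k$, initially $1$. In each round, if $k<N$ and a queried point opens link $k$, the counter first increases by one. The round is then answered using $\Psi_k$.

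While the counter equals $k$, the history and the next query depend on the frame only through $e_1,\dots,e_k$. Each later $e_j$ is conditionally uniform on the unit sphere of a subspace of dimension $n\ge d/2$. For such a vector $e$ and any fixed $v$ with $\|v\|\le1$, we have

$$\Pr(\langle e,v\rangle\ge t)\le e^{-nt^2/2}.\tag{8}$$

Consequently, except with probability $2(2T+1)N\exp(-d\eta^2/(16R^2))\le1/4$, every query and the output are $k$-blind for the counter value at which they are chosen. On this event, the two runs coincide by Lemma E.1(b).

**The cost of a link.** Put $b_*=s^2d/16$. Condition on the history at the moment the counter becomes $k$, and on $e_1,\dots,e_{k-1}$. At that moment $e_k$ is still uniform. Continue answering with $\Psi_k$, and stop before the share spent since that moment would exceed $b_*$. Let $\mathcal O$ be the event that some query in this continuation, including the last unanswered one, opens link $k$.

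Compare this process with a reference process in which all clients contribute $0$. In the reference process, the queries are independent of $e_k$. Opening link $k$ forces $\langle P_{k-1}w,e_k\rangle\ge\|P_{k-1}w\|/\sqrt2>0$. By (8), $\mathcal O$ has reference probability at most $2Te^{-d/8}$.

Let $\Lambda$ be the likelihood ratio of the actual continuation to the reference one. A Gaussian release with share $b$ multiplies the conditional second moment of $\Lambda$ by at most $e^{b/s^2}$. This also holds under LDP, where all $M$ messages are observed. Thus $\Lambda^2\exp(-\text{share spent}/s^2)$ is a supermartingale under the reference law, and $\mathbb E_{\rm ref}\Lambda^2\le e^{d/16}$. By Cauchy–Schwarz,

$$\Pr(\mathcal O)\le\sqrt{2T}\,e^{-d/32}.$$

By a union bound over $k\le N$, except with probability $1/4$, more than $b_*$ is spent at each counter value before the counter increases.

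**Conclusion of the proof.** The total share is at most $1$, and the counter increases at most once per round. With probability at least $1/2$, the runs therefore coincide and the output is $k$-blind for some

$$k\le1+\min\{T,\lfloor1/b_*\rfloor\}=N-1.$$

Lemma E.1(a) then gives $\|\nabla\Psi_N(\hat w)\|\ge2\eta$. By averaging, the same probability bound holds for some fixed frame.

Finally, let $L_1=O(1)$ bound the smoothness of $\Psi_N$. Apply the argument to

$$F(w)=\frac{La^2}{L_1}\Psi_N\Big(\frac{w-w^{(0)}}a\Big),$$

where $a^2=\Theta(F_0/(LN))$ is chosen so that the initial gap is at most $F_0$. This function is $L$-smooth, and $\|\nabla F(\hat w)\|^2=\Omega(LF_0/N)$ with probability at least $1/2$. Since $d\ge\lambda$, we have $s^2d=\Theta(\gamma^2)$, and so $1/N=\Omega(\min\{1,1/T+\gamma^2\})$. ∎
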